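# Sharp Oracle Inequalities and Exact Minimax Rates for Conditional Calibration of Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax Optimization Predictive Inference (MOPI), introduced by Bao et al. (2026), selects a prediction set from a structured class so as to make its mean squared coverage error (MSCE) small. Their oracle inequality has an unspecified leading constant, adds the complexities of the set class and the weight class, and requires a norm condition on the weights. We prove an oracle inequality for the same estimator with leading constant one and no norm condition. Apart from an observable leverage term, the weight complexity enters only through its geometric mean with the set complexity. For a conditioning variable with $K$ values and a set class of VC dimension $d$, we then determine the minimax excess MSCE up to constant factors, for all $n\ge d$, all $K$ and every level of the approximation error. MOPI attains the minimax rate when the groups are large. For arbitrary group probabilities the rate is slower, and a new reweighted criterion attains it.

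## 1 Introduction

A prediction set $C(X)$ with correct marginal coverage may still undercover on parts of the population. Given a conditioning variable $Z$, such as a group label or a sensitive attribute, this failure is measured by

$$\mathsf{MSCE}(C)=\mathbb E\big[(\mathbb P\{Y\notin C(X)\mid Z\}-\alpha)^2\big].$$

One would like to use $n$ observations to choose $C$ from a class $\mathfrak C$ of intervals, boxes or ellipsoids, and to do nearly as well as the best member $C^{\rm ora}$.

Bao et al. (2026) proposed MOPI for this task. It plays $\mathfrak C$ against a class $\mathcal F$ of weight functions of $Z$. Their main result, Theorem 4.1, bounds the MSCE by a constant multiple of the sum of $\mathsf{MSCE}(C^{\rm ora})$, a projection error, two squared critical radii and a confidence term. It assumes that the norm of $\mathcal F$ is dominated by a multiple of the $L_2$ norm. When $Z$ has $K$ values and $\mathfrak C$ has VC dimension $d$, they deduce

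$$\mathbb E\,\mathsf{MSCE}(\widehat C)\lesssim \mathsf{MSCE}(C^{\rm ora})+\frac{d+K}{n}\log\frac{n}{d+K}.\tag{1}$$

This leaves three gaps. When the approximation error is positive, as it may be for masked attributes, (1) does not show convergence to the oracle. The bound is linear in $K$, which can be exponential in the number of overlapping groups. Finally, the norm condition excludes rare groups and infinite-dimensional weight spaces.

### 1.1 Overview of ideas and contributions

The MOPI objective is a quadratic form in the coverage residuals, and the term $K/n$ in (1) is the size of its diagonal. Each residual takes only two values, so its square is an affine function of it. The diagonal is therefore almost the same for all good candidates and has little effect on the minimizer. We control the off-diagonal part by a Hanson–Wright inequality that is uniform over a VC class and loses no logarithm.

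Our contributions are as follows.

1. We prove an oracle inequality for MOPI with leading constant one, for arbitrary $Z$ and without the norm condition (Theorem 3.1).
2. For finite $Z$ we introduce a criterion that reweights the small groups (Theorem 3.2).
3. We find the minimax excess MSCE in the setting of (1), with matching upper and lower bounds in $n$, $d$, $K$ and the approximation error (Theorem 3.3).

For example, let $\mathsf{MSCE}(C^{\rm ora})=0$, $d\le K\le n/4$ and $L=\log(en/d)$.

| Result | $n\cdot\mathbb E\,\mathsf{MSCE}$ |
|---|---|
| Upper bound (1) | $K\log(n/K)$ |
| Minimax rate, group probabilities at least $\log(eK)/n$ | $\min(K,dL)+d^{1/2}K^{1/2}$ |
| Minimax rate, arbitrary group probabilities | $\min(K,dL)+d^{1/4}K^{3/4}$ |

### 1.2 Related works

The closest work is Bao et al. (2026), whose analysis builds on Dikkala et al. (2020). Group-conditional guarantees for thresholds of a fixed score were given by Vovk (2012), Jung et al. (2023), Gibbs et al. (2025) and Bairaktari et al. (2025), with lower bounds by Areces et al. (2024). There the threshold class is essentially as rich as the weight class, which corresponds to $d\asymp K$. Min et al. (2026) and Zhou et al. (2026) select among conformal procedures by conditional coverage. Ohn (2026) obtains minimax coverage rates for highest-density sets under smoothness. We know of no earlier determination of the minimax excess MSCE over a VC class.

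Several ideas used below come from other problems.

- Removing the diagonal of a quadratic criterion is standard in instrumental variable estimation and testing (Angrist et al., 1999; Breunig and Chen, 2024) and in estimating calibration error (Kumar et al., 2019; Lee et al., 2023).
- Square-root dependence on dimension, and its proof by random signs, are classical in testing (Ingster and Suslina, 2003).
- The exponent $3/4$ occurs in closeness testing under Hellinger distance (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). Hiding light symbols among heavy ones goes back to Batu et al. (2013).
- Polynomial approximation and moment matching give logarithmic gains in estimating functionals (Valiant and Valiant, 2011; Wu and Yang, 2019). Our dependence on the approximation error is analogous to the price of tolerance of Canonne et al. (2022).
- Major (2006) bounds degenerate U-processes over VC classes. Lemma B.2 is a version for arbitrary weight matrices, proved by decoupling and generic chaining.

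**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=\mathbb Ef(Z)^2$ and $\|v\|_n^2=|v|^2/n$. A function is identified with the vector of its sample values when convenient. The letter $c$ and the symbols $\lesssim,\asymp$ involve universal constants, except that lower bounds may depend on $\alpha$. Put $\beta=\alpha(1-\alpha)$. All spaces are standard Borel, and suprema and minimizers are taken to be measurable.

## 2 Empirical Criteria for Conditional Coverage

### 2.1 Problem setup

Fix $\alpha\in(0,1)$ and let $(X_i,Y_i,Z_i)_{i\le n}$ be i.i.d. copies of $(X,Y,Z)$. For $C\in\mathfrak C$ define

$$e_C(x,y)=\mathbf 1\{y\notin C(x)\}-\alpha,\qquad m_C(z)=\mathbb E[e_C(X,Y)\mid Z=z],\qquad \xi_C=e_C-m_C .$$

Then $R(C):=\mathsf{MSCE}(C)=\|m_C\|^2$. As in Bao et al., we assume that a minimizer $C^{\rm ora}$ exists. We write $\varepsilon_*^2=R(C^{\rm ora})$, and $e_*,m_*,\xi_*$ for the corresponding functions.

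### 2.2 MOPI as a quadratic form

Let $\mathcal F$ be a finite-dimensional linear space with $\gamma=0$, or a reproducing kernel Hilbert space (RKHS) with $\gamma>0$. MOPI is

$$\widehat C\in\arg\min_{C\in\mathfrak C}\max_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n\big[f(Z_i)e_C(X_i,Y_i)-f(Z_i)^2\big]-\gamma\|f\|_{\mathcal F}^2\Big\}.$$

In the first case let $H$ be the orthogonal projection onto $\{(f(Z_i))_i:f\in\mathcal F\}$. In the second let $H=G(G+n\gamma I)^{-1}$, where $G$ is the kernel matrix. In both cases $0\preceq H\preceq I$, and

$$S(v)^2:=\frac{v^\top(I-H)v}{n}=\min_{f\in\mathcal F}\big\{\|v-f\|_n^2+\gamma\|f\|_{\mathcal F}^2\big\}.\tag{2}$$

Completing the square shows that the inner maximum equals $e_C^\top He_C/(4n)$. We write $h_i=H_{ii}$.

### 2.3 A reweighted criterion for finite conditioning domains

Suppose $Z\in\{1,\dots,K\}$, and let $n_z$ be the number of observations in group $z$. For $n_z\ge2$, an unbiased estimate of $m_C(z)^2$ is

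$$U_z(C)=\frac{1}{n_z(n_z-1)}\sum_{i\ne j:\ Z_i=Z_j=z}e_C(X_i,Y_i)\,e_C(X_j,Y_j).$$

No such estimate exists for a group seen once. We compensate by changing the weights of the other small groups. Let $J\ge1$ be odd, let $\lambda\ge0$, and let $T_J$ be the Chebyshev polynomial of degree $J$. The polynomial

$$q(x)=(1-\lambda Jx)\,\frac{1-T_J(1-x/J)}{Jx}$$

has degree at most $J$ and satisfies $q(0)=1$. Define

$$\widetilde C\in\arg\min_{C\in\mathfrak C}\sum_{z:\,n_z\ge2}\frac{n_z}{n}\big\{1-q^{(n_z-1)}(0)\big\}U_z(C).\tag{3}$$

The factor in braces equals one when $n_z>J+1$. Like MOPI, this rule does not need $Z$ at prediction time.

## 3 Theoretical Results

### 3.1 Oracle inequality for MOPI

**Assumption 1.** For some $1\le d\le n$, the sets $\{(x,y):y\notin C(x)\}$, $C\in\mathfrak C$, satisfy one of the following.

- (a) Their VC dimension is at most $d$.
- (b) They are covered by at most $e^d$ brackets $[E,E']$ with $E\subset E'$ and $\mathbb P\{(X,Y)\in E'\setminus E\}\le d/n$.

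**Assumption 2.** For every $C\in\mathfrak C$ there is $f\in\mathcal F$ with $\sup|f|\le1$ and $\|f-(m_C-m_*)\|^2+\gamma\|f\|_{\mathcal F}^2\le\eta^2$.

In case (b), $d$ may grow with $n$ and the VC dimension may be infinite. Assumptions 1 and 2 of Bao et al., with projection error $\eta_0$ on the ball $\|f\|_{\mathcal F}^2\le U$, imply our Assumption 2 with $\eta^2=\eta_0^2+\gamma U$.

**Theorem 3.1 (Oracle inequality).** *Suppose Assumptions 1 and 2 hold, and let $t\ge1$. Put $\delta^2=\{d\log(en/d)+t\}/n$ in case (a) and $\delta^2=(d+t)/n$ in case (b). Let $\kappa^2=n^{-1}\sum_ih_i^2$ and $\omega=\delta+\eta+\kappa$. With probability at least $1-e^{-t}$,*

$$\mathsf{MSCE}(\widehat C)\le\mathsf{MSCE}(C^{\rm ora})+c\Big\{\varepsilon_*\omega+\omega^2+\frac{\sqrt{(d+t)\operatorname{tr}H}}{n}\Big\}.$$

Both $\kappa$ and $\operatorname{tr}H$ are observed, and $\kappa^2\le(\max_ih_i)\operatorname{tr}H/n$. The bound therefore always implies the additive form $R(\widehat C)\lesssim\varepsilon_*^2+\eta^2+\delta^2+\operatorname{tr}H/n$. When the leverages $h_i$ are small, it replaces $\operatorname{tr}H$ by $\sqrt{(d+t)\operatorname{tr}H}$.

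Removing the norm condition matters for kernels. Together with their boundedness assumption, the condition of Bao et al. gives $\sup|f|\le M\|f\|$ on $\mathcal F$ for some finite $M$. Every $L_2$-orthonormal system in $\mathcal F$ then satisfies $\sum_jf_j(z)^2\le M^2$, which forces $\dim\mathcal F\le M^2$. Theorem 3.1 has no such restriction.

**Corollary 3.1.** *Let $\mathcal F$ be the Gaussian RKHS of bandwidth $\vartheta$ on $[0,1]^{d_{\mathcal Z}}$. Let $n\ge3$ and $\gamma=(\log n)^{d_{\mathcal Z}/2}/n$. Suppose Assumption 1(a) holds and each $m_C-m_*$ is within $L_2$ distance $\eta_0$ of a function in the unit ball of $\mathcal F$. Then, with $c$ depending only on $d_{\mathcal Z}$ and $\vartheta$,*

$$\mathbb ER(\widehat C)\le\varepsilon_*^2+c(\varepsilon_*\omega_0+\omega_0^2),\qquad \omega_0^2=\eta_0^2+\frac{d\log(en/d)+\sqrt d\,(\log n)^{d_{\mathcal Z}/2}}{n}.$$

The corresponding kernel term in Bao et al. is of order $(\log n)^{d_{\mathcal Z}+1}/n$.

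### 3.2 Oracle inequality for the reweighted criterion

From now on $Z$ has $K$ values. For $\varepsilon\in[0,1]$ define

$$B=\sqrt{d(K\wedge n)},\qquad L_\varepsilon=\log\frac{e}{\varepsilon^2\vee(d/n)},$$

$$\Delta(\varepsilon)=\varepsilon\sqrt{\frac{d+(K\wedge dL_\varepsilon)}{n}}+\frac{d+(K\wedge dL_0)}{n}.$$

The function $\Delta$ is nondecreasing and is bounded by a universal constant.

**Theorem 3.2.** *Under Assumption 1(a), for every distribution, every odd $J\ge1$ and every $\lambda\ge0$,*

$$\mathbb ER(\widetilde C)-\varepsilon_*^2\lesssim\Delta(\varepsilon_*)+\lambda\varepsilon_*^2+\frac{K}{(1+\lambda)Jn}+\frac{(1+\lambda)e^{2J}B}{n}.$$

### 3.3 Minimax rates of MSCE

Let $\mathcal P(\varepsilon,p)$ contain the distributions with $\varepsilon_*\le\varepsilon$ and $\min_z\mathbb P(Z=z)\ge p$. Define

$$\mathcal E(\varepsilon,p)=\sup_{\mathfrak C}\ \inf_{\bar C}\ \sup_{P\in\mathcal P(\varepsilon,p)}\big\{\mathbb E\,\mathsf{MSCE}(\bar C)-\mathsf{MSCE}(C^{\rm ora})\big\}.$$

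Here $\mathfrak C$ ranges over classes satisfying Assumption 1(a), and $\bar C$ over possibly randomized procedures with values in $\mathfrak C$. Some restriction on the output is needed, since a coin toss at test time between $\emptyset$ and the whole label space has zero MSCE. Put

$$K_\varepsilon=\frac{K}{\log\{e+(n\varepsilon^2\wedge K)/B\}},\qquad \rho(\varepsilon)=\frac1n\min\Big\{\sqrt{K_\varepsilon\,(n\varepsilon^2\vee B)},\ K_\varepsilon\Big\}.$$

**Theorem 3.3 (Minimax rates).** *Let $1\le d\le n$ and $K\ge1$ be integers, and let $\varepsilon\in[0,1]$.*

*(i) For arbitrary group probabilities,*
$$\mathcal E(\varepsilon,0)\asymp1\wedge\{\Delta(\varepsilon)+\rho(\varepsilon)\}.$$
*The rule (3) attains this rate with $J$ and $\lambda$ depending only on $(n,d,K,\varepsilon)$.*

*(ii) If $\log(eK)/n\le p\le1/K$, then*
$$\mathcal E(\varepsilon,p)\asymp\Delta(\varepsilon)+\sqrt{dK}/n.$$
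*The rule (3) attains this rate with $J=1$ and $\lambda=0$.*

*(iii) If $K/(nd)\le p\le1/K$, the rate in (ii) also holds. MOPI attains it with $\mathcal F=\mathbb R^K$ and $\gamma=0$.*

All the lower bounds hold for one class of fixed-length intervals that depends only on $d$. At $\varepsilon=0$, part (i) reads

$$\mathcal E(0,0)\asymp1\wedge\frac{d+\{K\wedge d\log(en/d)\}+d^{1/4}K^{1/2}(K\wedge n)^{1/4}}{n}.$$

For fixed $d$, consistent calibration is thus possible exactly when $K=o(n^{3/2})$, whereas (1) requires $K=o(n)$. When $K\lesssim d$, the rate is $\varepsilon\sqrt{d/n}+d/n$, with no logarithm. The logarithm in the middle term cannot be removed in general.

## 4 Concluding Remarks

Theorem 3.3 determines the minimax excess MSCE for finite conditioning domains, apart from its dependence on $\alpha$. The tuning in part (i) uses upper bounds on $d$ and $\varepsilon_*$, and we do not address adaptation. Theorem 3.1 covers the two kinds of weight class for which MOPI is implemented. It measures $\mathfrak C$ by VC dimension or bracketing, rather than by an abstract critical radius. All results concern exact minimizers, and smoothed objectives are left for future work.

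## References

- Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics*.
- Areces, F., Cheng, C., Duchi, J. and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.
- Bairaktari, K., Wu, J. and Wu, Z. S. (2025). Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. arXiv:2502.17264.
- Bao, Y., Zhang, C., Wang, Z., Ren, H. and Zou, C. (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Breunig, C. and Chen, X. (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica*.
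- Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? *SODA*.
- Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Gibbs, I., Cherian, J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2023). Batch multivalid conformal prediction. *ICLR*.
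- Kumar, A., Liang, P. and Ma, T. (2019). Verified uncertainty calibration. *NeurIPS*.
- Lee, D., Huang, X., Hassani, H. and Dobriban, E. (2023). T-Cal: an optimal test for the calibration of predictive models. *JMLR*.
- Major, P. (2006). An estimate on the supremum of a nice class of stochastic integrals and U-statistics. *Probab. Theory Related Fields*.
- Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602.
- Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
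- Zhou, Z., Zhang, X., Tao, C. and Yang, Y. (2026). Conformal prediction assessment: a framework for conditional coverage evaluation and selection. arXiv:2603.27189.

## Appendix A. Proofs of Main Results

The empirical process lemmas and the width condition (W) are in Appendix B. Write $\mathcal M=\{m_C:C\in\mathfrak C\}$.

### A.1 Proof of Theorem 3.1

We intersect finitely many events, each of probability at least $1-ce^{-t}$. Increasing $t$ by a constant then gives the stated probability. Steps 1 and 2 treat case (a).

**Step 1: approximation by $\mathcal F$.** We claim that

$$\sup_CS(m_C-m_*)\lesssim\eta+\delta.\tag{4}$$

By (B1), $\mathcal M$ contains a $\delta$-net $m^1,\dots,m^N$ in $L_2$ with $\log N\lesssim n\delta^2$. Apply Lemma B.3 to $\mathcal M-\mathcal M$ with $r=\sigma=\delta$ and $u=t$. It shows that each $m_C$ is within $c\delta$ of its net point in $\|\cdot\|_n$.

Let $f_l$ be the function given by Assumption 2 for $m^l$. Since $|m^l-m_*-f_l|\le2$, Bernstein's inequality and a union bound give

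$$\|m^l-m_*-f_l\|_n^2\le2\|m^l-m_*-f_l\|^2+c\delta^2\quad\text{for all }l.$$

By (2), $S(m^l-m_*)\lesssim\eta+\delta$. As $S$ is a seminorm bounded by $\|\cdot\|_n$, (4) follows.

**Step 2: the diagonal.** MOPI minimizes $Q(C)=(e_C^\top He_C-\beta\operatorname{tr}H)/n$. Let $A=H-\operatorname{diag}(h)$, so that $\|A\|_{\rm op}\le1$ and $\|A\|_F^2\le\operatorname{tr}H$. Both values $e\in\{-\alpha,1-\alpha\}$ satisfy $e^2=\beta+(1-2\alpha)e$. Hence

$$Q(C)=\|m_C\|_n^2-S(m_C)^2+\frac{e_C^\top Ae_C-m_C^\top Am_C}{n}+\frac{(1-2\alpha)h^\top(m_C+\xi_C)-\sum_ih_im_C(Z_i)^2}{n}.$$

Lemma B.4 with $\sigma=\delta$ controls the first and third terms, and gives $\|m_C\|_n\lesssim\sqrt{R(C)}+\delta$. By Cauchy–Schwarz and Lemma B.1 with $T=\{h\}$, the last term is at most $c\kappa(\sqrt{R(C)}+\delta)$ in absolute value. By (4),

$$|S(m_C)^2-S(m_*)^2|\lesssim(\eta+\delta)\big(\sqrt{R(C)}+\delta\big).$$

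Subtract the expressions for $C$ and $C^{\rm ora}$. Then use $\sqrt{R(C)}\le\varepsilon_*+\sqrt{R(C)-\varepsilon_*^2}$ and $c\omega x\le x^2/4+c^2\omega^2$. For all $C$ we obtain

$$\tfrac12\{R(C)-\varepsilon_*^2\}\le Q(C)-Q(C^{\rm ora})+c\Big\{\varepsilon_*\omega+\omega^2+\frac{\sqrt{(d+t)\operatorname{tr}H}}n\Big\}.\tag{5}$$

Taking $C=\widehat C$ proves case (a).

**Step 3: brackets.** In case (b), let $\mathfrak C'$ consist of $C^{\rm ora}$ and one member of each nonempty bracket. It has at most $e^d+1$ members, and so VC dimension at most $2d$. Steps 1 and 2 apply to $\mathfrak C'$ with $\delta^2=(d+t)/n$, using the class itself as the net and the finite-class bound in (B2). Thus (5) holds on $\mathfrak C'$.

By Bernstein's inequality and a union bound, every gap $E'\setminus E$ contains at most $c(d+t)$ sample points. Hence some $C'\in\mathfrak C'$ satisfies $\|e_{C'}-e_{\widehat C}\|_n\lesssim\delta$ and $\|m_{C'}-m_{\widehat C}\|\le\delta$. By optimality of $\widehat C$,

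$$\|H^{1/2}e_{C'}\|_n\le\|H^{1/2}e_*\|_n+c\delta.$$

Lemma B.1 with $T=\{H^{1/2}v:|v|\le1\}$ gives

$$\|H^{1/2}e_*\|_n\le\|m_*\|_n+\|H^{1/2}\xi_*\|_n\lesssim\varepsilon_*+\delta+\sqrt{\operatorname{tr}H/n}.$$

Therefore $Q(C')-Q(C^{\rm ora})\lesssim\delta(\varepsilon_*+\delta+\sqrt{\operatorname{tr}H/n})$, and (5) gives the claimed bound for $C'$. It passes to $\widehat C$ because $\sqrt{R(\widehat C)}\le\sqrt{R(C')}+\delta$. ∎

### A.2 Proof of Corollary 3.1

Write the kernel as

$$e^{-|z|^2/(2\vartheta^2)}e^{-|z'|^2/(2\vartheta^2)}\sum_{l\ge0}\frac{\langle z,z'\rangle^l}{\vartheta^{2l}\,l!}.$$

Every term is positive semidefinite. For some $l_0\lesssim\log n$, the terms with $l>l_0$ sum to at most $1/n$ on the diagonal. So $G$ is the sum of a positive semidefinite matrix of rank at most $r=(l_0+1)^{d_{\mathcal Z}}$ and one of trace at most $1$. By Weyl's inequality, the eigenvalues of $G$ after the $r$ largest sum to at most $1$. Hence $\operatorname{tr}H\le r+1/(n\gamma)\lesssim(\log n)^{d_{\mathcal Z}}$.

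Since $H\preceq G/(n\gamma)$, we have $h_i\le1/(n\gamma)$ and $\kappa^2\le\operatorname{tr}H/(n^2\gamma)\lesssim\gamma$. Apply Theorem 3.1 with $\eta^2=\eta_0^2+\gamma$ and integrate the tail. ∎

### A.3 Proof of Theorem 3.2

**Step 1: the polynomial.** We show that, for all $x\ge0$ and $j\ge0$,

$$-2\lambda x\le xe^{-x}q(x)\le\frac{3}{(1+\lambda)J},\qquad |q^{(j)}(0)|\le(1+\lambda)e^J.\tag{6}$$

Let $g(x)=1-T_J(1-x/J)$ and $F(x)=g(x)/(Jx)$, so that $q=F-\lambda g$. On $[0,2J]$ we have $0\le g(x)\le2\wedge Jx$, because $|T_J|\le1$ and $|T_J'|\le J^2$ on $[-1,1]$. For $x\ge2J$, oddness of $J$ gives $0\le g(x)\le1+(2x/J)^J\le2e^x$. Thus $0\le e^{-x}g\le2$ and $0\le e^{-x}F\le1$ on $[0,\infty)$.

This gives the lower bound in (6), and also $xe^{-x}q(x)\le(2/J)\wedge x$. Since $q(x)\le0$ when $\lambda Jx\ge1$, the upper bound follows from $2\wedge\lambda^{-1}\le3/(1+\lambda)$.

For $1\le j\le J$ we have $T_J^{(j)}(1)=\prod_{i=0}^{j-1}\frac{J^2-i^2}{2i+1}\le J^{2j}/j!$. Hence $|g^{(j)}(0)|\le J^j/j!\le e^J$. Finally $F^{(j)}(0)=g^{(j+1)}(0)/\{J(j+1)\}$, which completes (6).

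**Step 2: a basic inequality.** For the analysis, set $U_z(C)=m_C(z)^2$ when $n_z=1$. Define

$$Q_0(C)=\sum_{z:n_z\ge1}\frac{n_z}nU_z(C),\qquad \Gamma(C)=\sum_{z:n_z\ge1}n_z\,q^{(n_z-1)}(0)\,U_z(C).$$

Since $q(0)=1$, the criterion in (3) equals $Q_0-\Gamma/n$.

Let $A_{ij}=1/(n_z-1)$ if $i\neq j$ and $Z_i=Z_j=z$, and let $A_{ij}=0$ otherwise. Then $\|A\|_{\rm op}\le1$, $\|A\|_F^2\le2(K\wedge n)$, and

$$Q_0(C)=\|m_C\|_n^2+(e_C^\top Ae_C-m_C^\top Am_C)/n.$$

By (B2), Lemma B.4 applies with

$$n\sigma^2=d+t+(K\wedge dL_{\varepsilon_*}),\qquad n\delta^2=d+t+(K\wedge dL_0).\tag{7}$$

Integrating its tail bound gives $|Q_0(C)-R(C)|\le\frac14\{R(C)-\varepsilon_*^2\}+\Upsilon$ for all $C$, where $\mathbb E\Upsilon\lesssim\Delta(\varepsilon_*)+B/n$. By optimality of $\widetilde C$,

$$\tfrac34\{R(\widetilde C)-\varepsilon_*^2\}\le2\Upsilon+\{\Gamma(\widetilde C)-\Gamma(C^{\rm ora})\}/n.\tag{8}$$

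Let $x_z=n\mathbb P(Z=z)$ and $\bar\Gamma(C)=\sum_zx_ze^{-x_z}q(x_z)m_C(z)^2$. By (6),

$$-2\lambda nR(C)\le\bar\Gamma(C)\le\frac{3K}{(1+\lambda)J}.$$

The theorem therefore follows from (8) and

$$\mathbb E\sup_C|\Gamma(C)-\bar\Gamma(C)|\lesssim(1+\lambda)e^{2J}B.\tag{9}$$

**Step 3: proof of (9).** Extend the sample to an infinite sequence. Let $D_k$ be the supremum in (9) when $\Gamma$ is computed from the first $k$ observations and $\bar\Gamma$ is kept fixed. Each summand $V_z(C)$ of $\Gamma$ vanishes unless $1\le n_z\le J+1$, and is bounded by $b=(J+1)(1+\lambda)e^J$.

First take an independent sample size $N\sim\mathrm{Poi}(n)$. The groups are then independent, and Taylor's formula gives

$$\mathbb EV_z(C)=m_C(z)^2\sum_{j\ge1}\frac{e^{-x_z}x_z^j}{(j-1)!}\,q^{(j-1)}(0)=x_ze^{-x_z}q(x_z)m_C(z)^2.$$

Let $\Pi_z$ be the empirical law of $(X,Y)$ in group $z$ if $n_z\ge2$, and its true conditional law if $n_z=1$. Then $|V_z(C)-V_z(C')|\le2b\,\Pi_z(e_C\ne e_{C'})$. At most $K\wedge N$ groups are occupied, so

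$$\sum_z\{V_z(C)-V_z(C')\}^2\le4b^2(K\wedge N)\,\bar\Pi(e_C\ne e_{C'}),$$

where $\bar\Pi$ is the average of $\Pi_z$ over the occupied groups. Symmetrization over groups, (B1) and Dudley's bound give $\mathbb ED_N\lesssim b\,\mathbb E\sqrt{d(K\wedge N)}\le bB$.

To return to $n$, note that $|D_{k+1}-D_k|\le2b$. A change occurs only if observation $k+1$ lies in a group with at most $J+2$ of the first $k+1$ observations. By exchangeability, this has probability at most $1\wedge\{(J+2)K/(k+1)\}$. For $k\ge n/2$, telescoping gives

$$|\mathbb ED_k-\mathbb ED_n|\lesssim bJ\,|k-n|\,(K\wedge n)/n.$$

The same holds for $k<n/2$, since then $|D_k-D_n|\le2b(K\wedge n)$. As $\mathbb E|N-n|\le\sqrt n$, we get $\mathbb ED_n\lesssim bJB\lesssim(1+\lambda)e^{2J}B$. ∎

### A.4 Proof of Theorem 3.3: upper bounds

**Part (i).** The excess never exceeds one. If $K<d$, take $J=1$ and $\lambda=0$ in Theorem 3.2 and use $K+B\le2d$.

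Otherwise $B\le K$. Put $s=e+(n\varepsilon^2\wedge K)/B$ and $\tau=n\varepsilon^2\vee B$, so that $sB\lesssim\tau\wedge K$. Let $J$ be the least odd integer with $J\ge\frac14\log s$. Then $J\asymp\log s$ and $e^{2J}\lesssim\sqrt s$. Choose $1+\lambda=1\vee\sqrt{K_\varepsilon/\tau}$.

If $\tau\le K_\varepsilon$, each of the last three terms in Theorem 3.2 is at most $c\sqrt{K_\varepsilon\tau}/n$. If $\tau>K_\varepsilon$, then $\lambda=0$ and their sum is at most $cK_\varepsilon/n$, because $\sqrt s\,B\lesssim sB/\log s\lesssim K_\varepsilon$.

**Part (ii).** Here $q\equiv1$, so $\Gamma(C)$ lies between zero and the number of groups seen once. Since $x_z\ge\log(eK)\ge1$, that number has mean at most $e\sum_zx_ze^{-x_z}\le\log(eK)\lesssim\sqrt K$. Apply (8).

**Part (iii).** Here $S(m_C)=0$ for all $C$ and $\operatorname{tr}H\le K$. Step 2 of Section A.1, with the parameters (7), gives with probability at least $1-ce^{-t}$

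$$R(\widehat C)-\varepsilon_*^2\lesssim\varepsilon_*(\sigma+\kappa)+\delta^2+\kappa^2+\sqrt{(d+t)K}/n.$$

Also $n\kappa^2=\sum_{z:n_z\ge1}1/n_z\le\sum_z2/(n_z+1)$. Hence $\mathbb E\kappa^2\le2K/(n^2p)\le2d/n$. Integrating the tail finishes the proof. ∎

### A.5 Proof of Theorem 3.3: lower bounds

Let $X\in\{1,\dots,d\}$, $Y\in\mathbb R$, and

$$C_\mu(x)=[\mu_x,\mu_x+2),\qquad\mu\in[0,1]^d.$$

Membership of a point $(x,y)$ is monotone in $\mu_x\in[0,1]$. Two points with the same $x$ therefore cannot be shattered, and the VC dimension is at most $d$.

For $|u_0|,|u_1|\le\beta/2$, define a law $P_{u_0,u_1}$ for $Y$ as follows. Draw independent $I_j\sim\mathrm{Ber}(\alpha+u_j)$ for $j=0,1$. Let $Y$ be uniform on $[0,1)$, $[1,2)$, $[2,3)$ or $[3,4)$ according as $(I_0,I_1)$ is $(0,1)$, $(0,0)$, $(1,0)$ or $(1,1)$. Then

$$P_{u_0,u_1}\{Y\notin[v,v+2)\}-\alpha=(1-v)u_0+vu_1,\qquad v\in[0,1].\tag{10}$$

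Take $r$ observations with $u_j=sa$ and $u_{1-j}=0$, where $s$ is one common uniform sign. Their density with respect to $P_{0,0}^{\otimes r}$ is

$$\Lambda_j=\mathbb E_s\prod_{i\le r}\{1+sa(I_{j,i}-\alpha)/\beta\}.$$

With $s'$ an independent copy of $s$, it satisfies

$$\Lambda_j=1\ \text{ for }r\le1,\qquad \mathbb E_{0,0}\Lambda_j^2=\mathbb E_{s,s'}(1+ss'a^2/\beta)^r.\tag{11}$$

We also use Assouad's two-point bound. Let $b$ be uniform on $\{0,1\}^d$, and suppose that flipping $b_x$ always changes the law of the data by at most $1/2$ in total variation. Since $v^2+(1-v)^2\ge1/2$, every estimator obeys

$$\mathbb E(\hat\mu_x-b_x)^2\ge1/8.\tag{12}$$

It suffices to prove each term of the rates separately. In Steps 1–3, $Z$ is uniform, so these steps apply to every $p\le1/K$.

**Step 1: the terms $\varepsilon\sqrt{d/n}+d/n$.** Let $X$ be uniform and let $Z$ be independent of $(X,Y)$. Put $u=\beta\varepsilon/4$ and $a=(\beta/4)\sqrt{d/n}$. Given $X=x$, draw $Y$ from $P_{u+ab_x,\,u+a(1-b_x)}$.

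By (10), $R(C_\mu)=(u+aD)^2$ with $D=d^{-1}\sum_x|\mu_x-b_x|$, so $\varepsilon_*=u$. Flipping one bit gives Kullback–Leibler (KL) divergence at most $8na^2/(d\beta)\le1/8$. By Pinsker's inequality and (12), $\mathbb ED\ge1/8$ at $\mu=\hat\mu$. The expected excess is thus at least $ua/4+a^2/64$.

If $K\le d$, all remaining terms are dominated by these. Assume $K>d$ from now on.

In Steps 2 and 3, form $d$ blocks of $k=\lfloor K/d\rfloor$ groups and let $X$ be the block label of $Z$. Each block has probability between $1/(2d)$ and $1/d$. Unused groups receive $X=1$ and $Y\sim P_{0,0}$, and contribute no error.

**Step 2: the logarithmic terms.** Let $r=\varepsilon\vee\sqrt{d/n}$ and $M=\lfloor e^{k/8}\wedge r^{-1/2}\rfloor$. If $M<4$, then $K\wedge dL_\varepsilon\lesssim d$, and (13) below follows from Step 1. Otherwise $d\log M\asymp K\wedge dL_\varepsilon$.

By Hoeffding's inequality and greedy packing, there are $\theta_1,\dots,\theta_M\in\{\pm1\}^k$ with $\langle\theta_i,\theta_j\rangle\le k/2$ for $i\ne j$. Put

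$$a=\frac\beta8\sqrt{\frac{d\log M}n},\qquad u=a+\frac{\beta\varepsilon}8 .$$

Then $Mu\le\beta M^2r/8\le\beta/8$.

Give each block an independent uniform index $j\in\{1,\dots,M\}$. In its group $z$, let $Y$ have the following atoms:

- mass $u(\theta_{l+1,z}-\theta_{l,z})_+$ at $l/M$, for $1\le l<M$;
- mass $u(\theta_{l+1,z}-\theta_{l,z})_-$ at $2+l/M$, for $1\le l<M$;
- mass $\alpha+u\theta_{1,z}-a\theta_{j,z}-\sum_lu(\theta_{l+1,z}-\theta_{l,z})_-$ at $3$;
- the remaining mass at $3/2$.

Only the last two masses depend on $j$, and both are at least $\beta-2Mu\ge\beta/2$. Changing one block's index therefore gives KL divergence at most $(n/d)\,16a^2/\beta\le(\log M)/16$. By Fano's inequality, any estimate of that index is wrong with probability at least $1/4$.

Let $i=1\vee\lceil M\mu_x\rceil$. Summing the missed atoms gives $m_{C_\mu}(z)=u\theta_{i,z}-a\theta_{j,z}$. Its mean square over the block is $(u-a)^2$ if $i=j$, and at least $(u-a)^2+ua$ otherwise. Hence $\varepsilon_*\le\varepsilon$, and the expected excess is at least $ua/8$. Thus

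$$\mathcal E(\varepsilon,p)\gtrsim\varepsilon\sqrt{(K\wedge dL_\varepsilon)/n}+(K\wedge dL_\varepsilon)/n.\tag{13}$$

Apply (13) at $\varepsilon$ and at $0$, and use $\mathcal P(0,p)\subset\mathcal P(\varepsilon,p)$. With Step 1, this proves $\mathcal E(\varepsilon,p)\gtrsim\Delta(\varepsilon)$.

**Step 3: the term $\sqrt{dK}/n$.** In parts (ii) and (iii) we have $K\le n$. Put $a^2=\beta^2\sqrt{dK}/(4n)$ and draw independent signs $s_z$. In group $z$ of block $x$, let $Y\sim P_{s_zab_x,\,s_za(1-b_x)}$. Then $\varepsilon_*=0$ and

$$R(C_\mu)=(k/K)\,a^2\sum_x(\mu_x-b_x)^2.$$

Compare the law of the data, averaged over the signs, with the law in which block $x$ uses $P_{0,0}$. Given the $Z_i$, (11) bounds the second moment of the likelihood ratio by $\prod_z\cosh(n_za^2/\beta)$, the product being over that block. The KL divergence is at most the expected logarithm of this bound, and hence at most

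$$\frac{a^4}{2\beta^2}\sum_{z\in\text{block }x}\mathbb En_z^2\le\frac{a^4n^2}{\beta^2dK}\le\frac18 .$$

Both values of $b_x$ are thus within $1/4$ of the same law in total variation. By (12), the expected excess is at least $a^2/16$. Parts (ii) and (iii) are proved.

**Step 4: the term $1\wedge\rho(\varepsilon)$.** Let $\tau=n\varepsilon^2\vee B$. If $n\varepsilon^2\le B$ (case I), take $J=1$. Otherwise (case II), take $J=\lceil16\log\{e+(\tau\wedge K)/B\}\rceil$. In this step put

$$\delta=10^{-5}\min\Big\{1,\sqrt{\frac{J\tau}K},\frac{nJ}K\Big\},\qquad\pi=\frac{K\wedge n}{200K},\qquad a=\frac\beta2 .$$

In both cases $K/J\asymp K_\varepsilon$ and $J(\tau\wedge K)\le16Be^{J/8}$. Therefore

$$\frac{K\delta}{nJ}\asymp1\wedge\rho(\varepsilon),\qquad K\delta^2\le\frac{Be^{J/8}}{120}.\tag{14}$$

*Matching moments.* Let $y_l=l^2/(8J)$ for $1\le l\le J$, and let $y_0=\delta y_1$. Write $\varphi_l$ for the mass function of $\mathrm{Poi}(y_l)$. Set $w_0=1$. In case I set $w_1=0$. In case II set

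$$w_l=-c_l\,(y_0/y_l)^2e^{y_l-y_0},\qquad c_l=\prod_{1\le i\le J,\ i\ne l}\frac{y_i-y_0}{y_i-y_l}.$$

In case II, Lagrange interpolation of $y^{r-2}$ at $y_1,\dots,y_J$ gives

$$\sum_{l=0}^Jw_l\varphi_l(r)=0\qquad\text{for }2\le r\le J+1.\tag{15}$$

Moreover,

$$|c_l|\le\prod_{i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(J!)^2}{(J-l)!(J+l)!}=2\prod_{i=1}^l\Big(1-\frac l{J+i}\Big)\le2e^{-l^2/(2J)}.$$

So in both cases $|w_l|\le2\delta^2l^{-4}$ for $l\ge1$, and $\sum_{l\ge1}|w_l|y_l\le4\delta y_0$.

*The prior.* Reserve one group with intensity $100n$, $X=1$ and $Y\sim P_{0,0}$. From the others form $d$ blocks of $k=\lfloor(K-1)/d\rfloor$ groups, so that $dk\ge K/4$. Let $X$ be the block label. Unused groups get intensity zero.

Draw $b$ uniformly from $\{0,1\}^d$. Each group of block $x$ independently receives a uniform sign $s$, and an intensity $\nu_z$ and a law for $Y$ as follows.

- With probability $\pi l^{-4}$, for $1\le l\le J$, take $\nu_z=y_l$ and $Y\sim P_{0,0}$.
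- With probability $p_0|w_l|$, for $0\le l\le J$, take $\nu_z=y_l$ and $Y\sim P_{u_0,u_1}$. If $w_l>0$, set $u_{1-b_x}=sa$ and $u_{b_x}=0$. If $w_l<0$, set $u_{b_x}=sa$ and $u_{1-b_x}=0$.

The normalizing constant $p_0$ lies in $[0.99,1]$. Let $\nu_+$ be the total intensity and set $\mathbb P(Z=z)=\nu_z/\nu_+$. This defines a random distribution $P$.

Observe $N\sim\mathrm{Poi}(\nu_+)$ draws from $P$. Equivalently, observe independent $\mathrm{Poi}(\nu_z)$ numbers of draws from the groups, in random order. Apply the given procedure to the first $n$ draws if $N\ge n$, and output $\hat\mu=0$ otherwise.

*Indistinguishability.* Given $b$, the data from different groups are independent under the prior. Let $\psi_{b_x}$ be the density of one group's count $r$ and labels, with respect to counting measure and $P_{0,0}^{\otimes r}$. Put $\Phi=\sum_{l\ge1}l^{-4}\varphi_l$. Then

$$\psi_1\ge\pi\Phi(r),\qquad\psi_0-\psi_1=p_0(\Lambda_1-\Lambda_0)\sum_{l=0}^Jw_l\varphi_l(r).$$

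By (11) and (15), the difference vanishes for $r\le J$ in both cases. For $r\ge2$ we have $\varphi_0(r)\le2\delta^2\varphi_1(r)$, so the last sum is at most $4\delta^2\Phi(r)$ in absolute value. Also $\mathbb E_{0,0}(\Lambda_1-\Lambda_0)^2\le2\cdot2^r$ by (11), and

$$\sum_{r>J}2^r\varphi_l(r)\le2^{-J}\sum_r4^r\varphi_l(r)=2^{-J}e^{3y_l}\le e^{-J/4}.$$

It follows that $\chi^2(\psi_0,\psi_1)\le36\delta^4e^{-J/4}/\pi$. By (14),

$$k\,\chi^2(\psi_0,\psi_1)\le7200\,(K\delta^2/B)^2e^{-J/4}\le1/2.$$

The $\chi^2$ divergence for a whole block is thus at most $e^{1/2}-1<1$. The total variation distance is at most $1/2$, and (12) holds.

*The loss.* Let $\nu_-$ be the total intensity of the groups drawn with $w_l<0$, and let

$$\Omega=\{N\ge n,\ \nu_+\le101n,\ \nu_-\le400K\delta y_0\}.$$

We have $\mathbb E\nu_+-100n\le K(\pi+2y_0)\le n/100$ and $\mathbb E\nu_-\le4K\delta y_0$. Chebyshev's inequality for the reserved group's count, and two uses of Markov's inequality, give $\mathbb P(\Omega^c)\le0.031$. On $\Omega$,

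$$\varepsilon_*^2\le R(C_b)=a^2\nu_-/\nu_+\le4a^2K\delta y_0/n.$$

In case I, $\nu_-=0$. In case II, the right side is at most $K\delta^2/(nJ)\le\varepsilon^2$. Hence $P\in\mathcal P(\varepsilon,0)$ on $\Omega$.

Let $k_x$ count the groups of block $x$ drawn with $l=0$. Markov's inequality applied to $k-k_x$ gives $\mathbb P(k_x<k/2)\le0.02$. By (10),

$$R(C_\mu)\ge\frac{a^2y_0}{\nu_+}\sum_xk_x(\mu_x-b_x)^2.$$

By (12), $\mathbb E[(\hat\mu_x-b_x)^2;\,\Omega,\,k_x\ge k/2]\ge1/8-0.051\ge0.07$. Therefore

$$\mathbb E\big[R(C_{\hat\mu})-\varepsilon_*^2;\,\Omega\big]\ge\frac{a^2Ky_0}{n}\Big(\frac{0.07}{808}-4\delta\Big)\gtrsim\frac{K\delta}{nJ}.$$

Given the parameters and $N\ge n$, the first $n$ draws are i.i.d. from $P$. The left side is thus at most the worst-case excess risk of the procedure over $\mathcal P(\varepsilon,0)$. With (14), this proves part (i). ∎

## Appendix B. Auxiliary Lemmas

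We use symmetrization, contraction, Dudley's bound and the standard concentration inequalities as in Boucheron et al. (2013). For bounded $T\subset\mathbb R^n$ and a standard Gaussian vector $g$, write

$$W(T)=\mathbb E\sup_{a\in T}|\langle g,a\rangle|,\qquad\operatorname{rad}(T)=\sup_{a\in T}|a|.$$

The Sudakov–Fernique inequality gives $W(AT)\le\|A\|_{\rm op}W(T)$.

The majorizing measure theorem (Talagrand, 2014) states that every finite $T$ has subsets $T_k$ with $|T_k|\le2^{2^k}$ and

$$\sup_{a\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(a,T_k)\lesssim W(T).$$

Throughout this appendix, $\mathfrak C$ has VC dimension at most $2d$. Haussler's (1995) bound states that, for every probability measure $\Pi$, the covering numbers satisfy

$$\log N(u,\{e_C\},L_2(\Pi))\lesssim d\log(e/u),\qquad0<u\le1.\tag{B1}$$

Since $(m_C-m_{C'})^2(z)\le\mathbb P(e_C\ne e_{C'}\mid Z=z)$, the same bound holds for $\mathcal M$, and hence for $\mathcal M-\mathcal M$, under every law of $Z$.

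Say that a class $\mathcal G$ satisfies **(W)** at $(r,\sigma)$ if, for all sample points and all $r'\ge r$,

$$W(\{f\in\mathcal G:\|f\|_n\le r'\})\lesssim nr'\sigma.$$

For $\mathcal G=\mathcal M$ or $\mathcal M-\mathcal M$, this width is at most a constant times each of

$$r'\sqrt{nd\log\{e/(r'\wedge1)\}},\qquad r'\sqrt{nK},\qquad r'\sqrt{n\log(2|\mathfrak C|)}.\tag{B2}$$

The first bound is Dudley's. The second applies when $Z$ has $K$ values, because the vectors then lie in a subspace of dimension at most $K$. The third applies when $\mathfrak C$ is finite.

In the next two lemmas we condition on $Z_1,\dots,Z_n$, and $\|\cdot\|_{L_t}$ is the conditional moment norm. By Markov's inequality, each bound also holds with probability at least $1-e^{-t}$.

**Lemma B.1.** *For bounded $T\subset\mathbb R^n$ and $t\ge1$,*

$$\Big\|\sup_{a\in T}\sup_C|\langle a,\xi_C\rangle|\Big\|_{L_t}\lesssim W(T)+\sqrt{d+t}\,\operatorname{rad}(T).$$

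*Proof.* The map $\mathcal N(a)=\sup_C|\langle a,\xi_C\rangle|$ is a seminorm. For fixed $a\neq0$, symmetrize and apply Dudley's bound, using (B1) for the measure with mass $a_i^2/|a|^2$ at $(X_i,Y_i)$. This gives $\mathbb E\mathcal N(a)\lesssim\sqrt d\,|a|$. By bounded differences,

$$\mathbb P\{\mathcal N(a)>c\,2^{k/2}|a|\}\le\exp(-4\cdot2^k)\qquad\text{whenever }2^k\ge d.$$

By monotone convergence we may assume $T$ is finite. Take the sets $T_k$ above, with $T_k=T$ for large $k$. Let $k_0$ be the least integer with $2^{k_0}\ge d+t$. Apply the last display at level $k_0$ to the points of $T_{k_0}$, and at each level $k>k_0$ to the points of $T_k-T_{k-1}$. The total failure probability is at most $\sum_{k\ge k_0}2^{2^{k+1}}e^{-4\cdot2^k}\le e^{-t}$.

Outside this event, let $a_k$ be a nearest point to $a$ in $T_k$. Then, for every $a\in T$,

$$\mathcal N(a)\lesssim2^{k_0/2}|a_{k_0}|+\sum_{k>k_0}2^{k/2}|a_k-a_{k-1}|\lesssim\sqrt{d+t}\,\operatorname{rad}(T)+W(T).$$

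This tail bound holds for every $t\ge1$. Integrating it gives the moment bound. ∎

**Lemma B.2 (Uniform Hanson–Wright inequality).** *If $A$ has zero diagonal and $t\ge1$, then*

$$\Big\|\sup_C|\xi_C^\top A\xi_C|\Big\|_{L_t}\lesssim\sqrt{d+t}\,\|A\|_F+(d+t)\|A\|_{\rm op}.$$

*Proof.* For a uniformly random $I\subset\{1,\dots,n\}$ we have $\xi^\top A\xi=4\,\mathbb E_I\sum_{i\in I,j\notin I}A_{ij}\xi_i\xi_j$. By Minkowski's inequality it suffices to fix $I$ and bound $\sup_{C,C'}|\langle\xi'_C,A'\xi''_{C'}\rangle|$. Here $A'$ is the $I\times I^c$ submatrix, and $\xi',\xi''$ are the independent restrictions of $\xi$ to $I$ and $I^c$.

Given the observations in $I^c$, apply Lemma B.1 with $T=\{A'\xi''_{C'}:C'\in\mathfrak C\}$. It remains to bound the moments of $W(T)$ and $\operatorname{rad}(T)$. Minkowski's inequality and Lemma B.1 for the single vector $A'^\top g$ give

$$\|W(T)\|_{L_t}\lesssim\sqrt{d+t}\ \mathbb E|A'^\top g|\le\sqrt{d+t}\,\|A\|_F.$$

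Lemma B.1 for the set $\{A'^\top v:|v|\le1\}$ gives

$$\|\operatorname{rad}(T)\|_{L_t}\lesssim\|A\|_F+\sqrt{d+t}\,\|A\|_{\rm op}.$$

Combining the three bounds proves the lemma. ∎

**Lemma B.3.** *Let $\mathcal G$ be bounded by one and satisfy (W) at $(r,\sigma)$, where $\sigma\le r$. For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\Xi:=\sup_{f\in\mathcal G,\ \|f\|\le r}\big|\|f\|_n^2-\|f\|^2\big|\lesssim r\sigma+r\sqrt{u/n}+u/n.$$

*Proof.* Every $f$ in the supremum has $\|f\|_n^2\le r^2+\Xi$. Symmetrization, contraction, comparison of Rademacher with Gaussian averages, and (W) give $\mathbb E\Xi\lesssim\sigma\sqrt{r^2+\mathbb E\Xi}$. Hence $\mathbb E\Xi\lesssim r\sigma$. Since $0\le f^2\le1$ and $\mathbb Ef^4\le r^2$, Talagrand's concentration inequality gives $\Xi\lesssim\mathbb E\Xi+r\sqrt{u/n}+u/n$ with the stated probability. ∎

**Lemma B.4.** *Let $t\ge1$, $\sqrt{(d+t)/n}\le\sigma\le\delta$ and $r_0=\varepsilon_*\vee\delta$. Suppose $\mathcal M$ satisfies (W) at $(r_0,\sigma)$. Let $A$ be a symmetric matrix determined by $Z_1,\dots,Z_n$, with zero diagonal and $\|A\|_{\rm op}\le1$. With probability at least $1-ce^{-t}$, every $C\in\mathfrak C$ satisfies $\|m_C\|_n\lesssim\sqrt{R(C)}+\delta$ and*

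$$\big|\|m_C\|_n^2-R(C)\big|+\frac{|e_C^\top Ae_C-m_C^\top Am_C|}{n}\le\frac{R(C)-\varepsilon_*^2}{4}+c\Big\{\varepsilon_*\sigma+\delta^2+\frac{\sqrt{d+t}\,\|A\|_F}{n}\Big\}.$$

*Proof.* We have $e_C^\top Ae_C-m_C^\top Am_C=2\xi_C^\top Am_C+\xi_C^\top A\xi_C$. Lemma B.2 bounds the last term, since $d+t\le n\delta^2$.

For $j\ge0$ let $r_j=2^jr_0$ and $\mathcal M_j=\{m\in\mathcal M:\|m\|\le r_j\}$. Note that $(d+t+j)/n\le(1+j)\sigma^2\le r_j^2$. Lemma B.3 with $u=t+j$ gives, on $\mathcal M_j$,

$$\big|\|m\|_n^2-\|m\|^2\big|\lesssim r_j\sigma\sqrt{1+j},\qquad\text{and hence}\qquad\|m\|_n\lesssim r_j.$$

On this event, $T=A\mathcal M_j$ has $W(T)\lesssim nr_j\sigma$ and $\operatorname{rad}(T)\lesssim\sqrt n\,r_j$. Lemma B.1 with $t+j$ in place of $t$ then gives $|\xi_C^\top Am_C|/n\lesssim r_j\sigma\sqrt{1+j}$ whenever $m_C\in\mathcal M_j$. The failure probabilities sum over $j$ to at most $ce^{-t}$.

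For a given $C$, take the least $j$ with $m_C\in\mathcal M_j$. Then $r_j\lesssim\sqrt{R(C)}+\delta$, which is the first claim. The two errors just bounded sum to at most $c\,\sigma r_02^j\sqrt{1+j}$.

If $j\ge2$, then $R(C)-\varepsilon_*^2\ge r_{j-1}^2-r_0^2\ge\frac3{16}4^jr_0^2$. As $\sigma\le r_0$, the sum is at most $\frac14\{R(C)-\varepsilon_*^2\}$ once $j$ exceeds a universal constant. For smaller $j$ it is at most $c\sigma r_0\le c(\varepsilon_*\sigma+\delta^2)$. ∎
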